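# Twenty questions with noise: the asymptotic value of adaptivity for search cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study twenty questions with noisy answers when the loss is the expected cost of finding the target afterwards, by inspecting locations in decreasing order of posterior density. For entropy loss, Jedynak, Frazier and Sznitman showed that a non-adaptive policy is Bayes optimal, and they left this loss open. We prove a lower bound on the cost of every policy at every horizon $N$. For any fixed memoryless binary-input channel other than an erasure channel, and any prior density with integrable square root, we show that adaptive policies attain this bound up to a factor $1+o(1)$ as $N\to\infty$. We determine the best non-adaptive cost to the same precision. The ratio of the two optimal costs tends to an explicit constant $\Gamma\in[1,2)$. For the Z channel with noise $\epsilon$ it equals $1+\sqrt\epsilon$, so the bound 2 cannot be lowered.

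*Keywords:* twenty questions; search; guessing; adaptivity gap; dyadic policy; cutoff rate; feedback

*2020 Mathematics Subject Classification:* Primary 90B40. Secondary 62C10; 62L05; 94A24

## 1. Introduction

A target $X^*$ is hidden on the real line. We may ask $N$ questions of the form "Is $X^*\in A$?", and each answer has density $f_1$ or $f_0$ according to whether the truth is yes or no. We then inspect locations without noise, most likely first, until the target is found. The *search cost* is the expected length inspected. This article determines how small that cost can be made for large $N$, and how much is lost by fixing the questions in advance.

The model is due to Jedynak, Frazier and Sznitman [7]. They showed that, for piecewise constant priors, the expected posterior entropy is minimized by a non-adaptive policy, the dyadic policy. They computed the search cost of that policy for the binary symmetric channel, and proposed the minimization of search cost as an open problem [7, Secs. 4.3 and 7].

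The answer depends on the channel mainly through three numbers,

$$B=\int\sqrt{f_0f_1},\qquad B_1=\int\sqrt{f_0f_1}\,\log\frac{f_1}{f_0},\qquad B_2=\int\sqrt{f_0f_1}\,\log^2\frac{f_1}{f_0}.$$

Let $V_N$ be the least search cost over all policies, and $V_N^{\rm na}$ the least over non-adaptive policies. Suppose that $B_2>0$ and that the prior density has an integrable square root. We prove that both costs are asymptotic to explicit multiples of $N^{-1/2}((1+B)/2)^N$, and that

$$\lim_{N\to\infty}\frac{V_N^{\rm na}}{V_N}=\Gamma:=1+\frac{B_1^2}{B_1^2+(1-B)B_2}\ \le\ 1+B\ <\ 2. \tag{1}$$

Thus adaptivity lowers the leading constant exactly when $B_1\neq0$.

For a discrete target, search cost is the guessing time of Massey [8]. Arıkan [3] bounded it in terms of Rényi entropy and connected it to the cutoff rate, which here is $\log(2/(1+B))$. The closest earlier result is that of Bunte and Lapidoth [5], who proved that feedback does not increase the cutoff rate. With $m$ equally likely locations, their argument shows that every adaptive policy needs at least

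$$\frac{m\,((1+B)/2)^N}{1+\log m}$$

inspections on average. This identifies the exponential rate, at which adaptive and non-adaptive policies cannot be told apart. When $m$ grows exponentially at a rate above the cutoff rate, our lower bound is larger by a factor of order $\sqrt N$, and its constant is sharp.

Burin and Shayevitz [6] used a quadratic relaxation to find a nearly optimal single question for the binary symmetric channel, and showed that repeating their rule attains the cutoff rate. Ardimanov, Shayevitz and Tamo [2] proved that this single question is exactly optimal. Our lower bound is attained at every $N$ for symmetric channels, a fact close in spirit to [2], but our main results concern asymmetric channels. For the different criterion of error probability, see [1] for subexponential factors on symmetric channels, and [10] for the idea of using feedback to control the variance of a log-likelihood. Our adaptive policies also control a variance, though by a different mechanism.

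Sec. 2 formulates the problem and writes the cost as an integral of squares. Sec. 3 derives the lower bound for all policies, and Sec. 4 constructs adaptive policies that attain it asymptotically. Sec. 5 solves the non-adaptive problem and proves (1). Sec. 6 applies the results to a finite set of pixels, and Sec. 7 concludes.

## 2. Formulation of the problem

The target has density $p_0$ on $\mathbb R$, and we assume throughout that $\int\sqrt{p_0}<\infty$. The answer densities $f_0,f_1$ are taken with respect to a $\sigma$-finite measure $dy$, and they define different distributions. We discard outputs at which both vanish. Logarithms are natural.

For $0\le n<N$, a policy chooses a finite union of intervals $A_n$ as a measurable function of the answers $y^n=(y_1,\dots,y_n)$. Given $X^*$ and the past, the next answer has density $f_1$ if $X^*\in A_n$ and $f_0$ otherwise. The policy is *non-adaptive* if the sets do not depend on the answers. Our lower bounds hold equally for arbitrary measurable sets and, by conditioning, for randomized policies.

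Put $\sigma_n(x)=1$ on $A_n$ and $\sigma_n(x)=-1$ elsewhere. The likelihood is

$$L_n(x)=\prod_{j=0}^{n-1}f_{(1+\sigma_j(x))/2}(y_{j+1}),$$

and the posterior $p_n$ is proportional to $p_0L_n$.

If $p^\downarrow$ is the decreasing rearrangement of a density $p$, the expected length inspected under $p$ is

$$G(p)=\int_0^\infty r\,p^\downarrow(r)\,dr=\frac12\iint\min\{p(x),p(x')\}\,dx\,dx'.$$

We use the last expression for unnormalized functions as well. It is monotone and homogeneous of degree one, so

$$E[G(p_N)]=\int G(p_0L_N)\,dy^N. \tag{2}$$

The values $V_N$ and $V_N^{\rm na}$ are the infima of (2) over all policies and over non-adaptive policies.

For $t\in\mathbb R$ write $s=\frac12+it$, with $0^s=0$, and define

$$w(t)=\frac{2}{\pi(1+4t^2)},\qquad M_n(t)=\int(p_0L_n)^s\,dx,\qquad \Lambda_n(t)=\int|M_n(t)|^2\,dy^n.$$

For the uniform prior on $[0,1)$ we have $M_0\equiv1$. The next lemma rests on the Fourier representation of the minimum, which is familiar from kernel methods [9].

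**Lemma 1.** *Under any policy,* $E[G(p_N)]=\frac12\int w(t)\Lambda_N(t)\,dt$.

*Proof.* The probability density $w$ has characteristic function $e^{-|x|/2}$. For $a,b>0$ this gives

$$\min\{a,b\}=\sqrt{ab}\,e^{-|\log a-\log b|/2}=\int w(t)\,a^s\,\overline{b^s}\,dt.$$

The outer terms also agree when $ab=0$. Since $\sqrt{p_0L_N}$ is integrable, Fubini's theorem yields $G(p_0L_N)=\frac12\int w|M_N|^2$. Now use (2). ∎

When constructing policies, it suffices to consider the uniform prior.

**Lemma 2.** *Let $\Lambda_N^{\rm u}$ be the function $\Lambda_N$ of some policy for the uniform prior on $[0,1)$. Then, for the prior $p_0$,*

$$V_N\le\frac12\int w\,|M_0|^2\Lambda_N^{\rm u}\,dt.$$

*If the policy is non-adaptive, the same bound holds for $V_N^{\rm na}$.*

*Proof.* Fix an integer $k$. Replace each question $A_n$ by the set of $x\in[-k,k)$ for which the fractional part $\{kx\}$ lies in $A_n$. On $[-k,k)$ the new likelihood is $L_N(\{kx\})$.

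For bounded measurable $\phi$ and integrable $h$, we have $\int h(x)\phi(\{kx\})\,dx\to\int h\cdot\int_0^1\phi$ as $k\to\infty$. This is clear when $h$ is the indicator of an interval, and follows in general by approximation in $L^1$. Hence the new $M_N(t)$ tends to $M_0(t)\int_0^1L_N^s$ for every $t$ and $y^N$. Its squared modulus is at most $M_0(0)^2\prod_j(f_0+f_1)(y_j)$. Dominated convergence and Lemma 1 finish the proof. ∎

## 3. Search cost and a lower bound for all policies

The quantity $\Lambda_N(t)$ can be bounded one question at a time, separately for each $t$. We first introduce the functions of the channel that appear in the bound.

Let $\ell=\log(f_1/f_0)$ on $\{f_0f_1>0\}$. Integrals involving $\ell$ are taken over this set. The numbers $B_1$ and $B_2$ are finite because $\sqrt{f_0f_1}\,e^{|\ell|/2}\le f_0+f_1$. Put

$$\beta(t)=\int f_1^s\,\overline{f_0^s}\,dy=\int\sqrt{f_0f_1}\,e^{it\ell}\,dy,$$

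so that $|\beta|\le B<1$, and define

$$\alpha=\frac{1+\operatorname{Re}\beta}2,\qquad \delta=\frac{1-\operatorname{Re}\beta}2,\qquad \theta=\frac{\operatorname{Im}\beta}{2\delta},\qquad \lambda=\alpha-\delta\theta^2=\frac{1-|\beta|^2}{2(1-\operatorname{Re}\beta)}.$$

With $\lambda_0=(1+B)/2$ we have $0<\lambda\le\alpha\le\lambda_0$, and $\lambda(0)=\lambda_0$.

In $L^2(dy)$, the functions $e_\pm=(f_1^s\pm f_0^s)/2$ satisfy

$$\|e_+\|^2=\alpha,\qquad \|e_-\|^2=\delta,\qquad \int e_+\overline{e_-}\,dy=-i\delta\theta.$$

Setting $e_*=e_++i\theta e_-$, we obtain for $\sigma=\pm1$ the decomposition

$$f_{(1+\sigma)/2}^s=e_*+(\sigma-i\theta)e_-,\qquad e_*\perp e_-,\qquad \|e_*\|^2=\lambda. \tag{3}$$

We also recall the dyadic policy of [7]. Let $p_0$ be a step function, and call its intervals of positive constancy cells. The *dyadic policy with ratio $u$* repeatedly splits every cell in the proportions $u$ and $1-u$, and asks about the union of the left pieces. We call the case $u=\frac12$ the *halving policy*.

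**Theorem 1.** *For every $N$,*

$$V_N\ge\frac12\int w(t)\,|M_0(t)|^2\,\lambda(t)^N\,dt. \tag{4}$$

*If $p_0$ is a step function, the dyadic policy with ratio $u$ has search cost*

$$\frac12\int w\,|M_0|^2\,\bigl(\alpha+(2u-1)^2\delta\bigr)^N dt. \tag{5}$$

*If moreover $\beta$ is real, the halving policy is Bayes optimal for every $N$.*

*Proof.* Let $D_n=\int\sigma_n(p_0L_n)^s\,dx$. By (3),

$$M_{n+1}=M_n\,e_*(y_{n+1})+(D_n-i\theta M_n)\,e_-(y_{n+1}),$$

and therefore

$$\int|M_{n+1}|^2\,dy_{n+1}=\lambda|M_n|^2+\delta\,|D_n-i\theta M_n|^2. \tag{6}$$

Thus $\Lambda_{n+1}\ge\lambda\Lambda_n$, and Lemma 1 gives (4). Under the dyadic policy $D_n=(2u-1)M_n$, so (6) gives (5). If $\beta$ is real, then $\lambda=\alpha$. ∎

At the single point $t=0$, the bound on $\Lambda_N$ is the one used in [5]. The function $\beta$ is real whenever a measure-preserving involution of the outputs exchanges $f_0$ and $f_1$.

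Since $\alpha+(2u-1)^2\delta=1-4u(1-u)\delta$ is largest at $t=0$, the $N$th root of (5) tends to $1-2u(1-u)(1-B)$. The entropy-optimal dyadic policy of [7] takes $u$ to be the capacity-achieving probability $u^*$. Its search cost is therefore exponentially larger than that of the halving policy whenever $u^*\ne\frac12$.

If $B_2=0$, then $f_0=f_1$ almost everywhere on their common support, so the channel is an erasure channel. In that case $\beta\equiv B$, and Theorem 1 with Lemma 2 gives $V_N=V_N^{\rm na}=\lambda_0^NG(p_0)$. **From now on we assume $B_2>0$.**

Define

$$\kappa=\frac{1-B}{1+B},\qquad c=\frac{B_1}{1-B},\qquad v_0=\frac{B_2}{1+B},\qquad v_1=v_0+2\kappa c^2.$$

As $t\to0$, Taylor's formula gives

$$\frac{\alpha}{\lambda_0}=1-\frac{v_0t^2}2+o(t^2),\qquad \frac\lambda{\lambda_0}=1-\frac{v_1t^2}2+o(t^2),\qquad \theta=ct+o(t),\qquad \frac\delta{\lambda_0}\to\kappa. \tag{7}$$

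The constant in (1) can be written as

$$\Gamma=\frac{v_1}{v_0+\kappa c^2}=\frac{v_1}{v_1-\kappa c^2}. \tag{8}$$

Let $\mathcal T=\{t:\beta(t)=B\}$. This is the set of $t$ for which $t\ell\in2\pi\mathbb Z$ almost everywhere. It is a proper closed subgroup of $\mathbb R$, hence discrete, and its elements are periods of $\beta$. Put

$$C(p_0)=\sqrt{\frac\pi2}\,\sum_{t\in\mathcal T}w(t)|M_0(t)|^2.$$

When $\mathcal T=\{0\}$, this is $\sqrt{2/\pi}\,(\int\sqrt{p_0})^2$. We will use Laplace's method in the following form.

**Lemma 3.** *Let $\phi_j$ be measurable functions with $|\phi_j|\le A(\alpha/\lambda_0)^j$ for some constant $A$. Suppose that $\phi_j(t_0+\tau/\sqrt j)\to\phi(\tau)$ for all $t_0\in\mathcal T$ and $\tau\in\mathbb R$. Then*

$$\frac{\sqrt j}2\int w|M_0|^2\phi_j\,dt\ \longrightarrow\ \frac{C(p_0)}{\sqrt{2\pi}}\int\phi(\tau)\,d\tau.$$

*Proof.* The function $M_0$ is bounded and continuous. The function $a=\alpha/\lambda_0$ is continuous and is less than 1 off $\mathcal T$. It satisfies $a(t_0+t)\le e^{-v_0t^2/4}$ for $t_0\in\mathcal T$ and small $t$. For $R\notin\mathcal T$, dominated convergence therefore proves the assertion with the $t$-integral and the sum defining $C(p_0)$ both restricted to $[-R,R]$. The same bounds give $\int_{-1}^1a^j=O(j^{-1/2})$.

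It remains to control the tails. The function $a^j$ is a nonnegative characteristic function, and $\Delta(t)=(1-|t|)_+$ has a nonnegative Fourier transform. Hence, for every $k$,

$$\int a^j(t)\Delta(t-k)\,dt\le\int a^j(t)\Delta(t)\,dt.$$

So the integral of $a^j$ over an interval of length one is $O(j^{-1/2})$, uniformly in the interval. Since $w(t)=O(t^{-2})$, the region $|t|>R$ contributes $O(1/R)$, uniformly in $j$. ∎

Applied to (4), the lemma gives

$$\liminf_{N\to\infty}\sqrt N\,\lambda_0^{-N}V_N\ge\frac{C(p_0)}{\sqrt{v_1}}. \tag{9}$$

Applied to (5), it shows that the corresponding limit for the halving policy is $C(p_0)/\sqrt{v_0}$.

## 4. Asymptotically optimal adaptive policies

Equality in (4) would require $D_n=i\theta M_n$ at all frequencies at once. We show that it suffices to satisfy this equation to first order at $t=0$, and that this can be done at almost every step. By Lemma 2, we may work with the uniform prior on $[0,1)$ until the final theorem.

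### 4.1. Balanced questions

Start with the single cell $[0,1)$. A question is specified by a function $g$ with values in $[-1,1]$ that is constant on each current cell. We split each cell so that its left piece has relative length $(1+g)/2$, and ask about the union of the left pieces. Then $L_n$ is constant on cells, and $D_n=\int gL_n^s$.

Call the question *balanced* if $\int g\sqrt{L_n}=0$. The halving question $g=0$ is always balanced. If all questions are balanced, then

$$M_n(0)=\prod_{j=1}^n\frac{\sqrt{f_0(y_j)}+\sqrt{f_1(y_j)}}2.$$

Let $\tilde E$ denote expectation when the answers are independent with density $(\sqrt{f_0}+\sqrt{f_1})^2/(4\lambda_0)$. Let $\tilde E_n$ be the corresponding conditional expectation given the first $n$ answers.

For fixed $y^n$, consider the probability density $q_n=\sqrt{L_n}/M_n(0)$. Let $S,S'$ be independent copies of $\log L_n(x)$, with $x$ drawn from $q_n$. They take finitely many values and have characteristic function $\chi_n=M_n/M_n(0)$. We measure their spread by

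$$W_n=E(S-S')^2,\qquad Q_n=Ee^{-|S-S'|/2}=\int w|\chi_n|^2\,dt.$$

Both are functions of $y^n$. We have $\Lambda_n=\lambda_0^n\tilde E|\chi_n|^2$. With $\eta_n(t)=\int gq_ne^{it\log L_n}dx$, equation (6) becomes

$$\lambda_0\,\tilde E_n|\chi_{n+1}|^2=\lambda|\chi_n|^2+\delta\,|\eta_n-i\theta\chi_n|^2. \tag{10}$$

**Lemma 4.** *For a balanced question, put $b_n=\int gq_n\log L_n\,dx$. Then*

$$\tilde E_nW_{n+1}=W_n+v_1-2\kappa(b_n-c)^2.$$

*Proof.* A symmetric random variable with characteristic function $\phi$ has second moment $\lim_{t\to0}2(1-\phi(t))/t^2$. Apply this to $\phi=\tilde E_n|\chi_{n+1}|^2$. The limit is computed from (10) and (7), using $|\chi_n|^2=1-W_nt^2/2+o(t^2)$ and $\eta_n=ib_nt+o(t)$. ∎

A halving question thus adds $v_0$ to the expected value of $W_n$. The largest possible increment is $v_1$, which is obtained when $b_n=c$. We call a balanced question with $b_n=c$ a *steering question*.

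### 4.2. Steering questions

Steering is possible when the log-likelihood is well spread out, and it does little harm to that spread. Put $q_*=1/(44(1+|c|))$ and $C_1=2/q_*^2$.

**Lemma 5.** *If $Q_n\le q_*$, there is a steering question for which $\tilde E_nQ_{n+1}\le Q_n+C_1Q_n^3$.*

*Proof.* Let $\mu$ be the smallest median of $S$, and let $d=E|S-\mu|$. The interval $[\mu-2d,\mu+2d]$ has probability at least $\frac12$, and it is covered by at most $2d+1$ disjoint intervals of length 2. By the Cauchy–Schwarz inequality, $S$ and $S'$ fall in the same one of these with probability at least $1/(4(2d+1))$. Hence

$$Q_n\ge\frac1{4e(2d+1)}\ge\frac1{11(2d+1)}.$$

Since $Q_n\le1/22$, it follows that $d\ge1/(44Q_n)$.

Let $\varsigma(x)$ be the sign of $\log L_n(x)-\mu$. Where $\log L_n=\mu$, give it a constant value in $[-1,1]$ chosen so that $\int\varsigma q_n=0$. This is possible because $\mu$ is a median. Then $\int\varsigma q_n\log L_n=d$. The function $g=c\varsigma/d$ satisfies $|g|\le Q_n/q_*\le1$, so it defines a steering question.

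The right side of (10) is at most

$$\alpha|\chi_n|^2+|\operatorname{Im}\beta|\,|\chi_n||\eta_n|+\delta|\eta_n|^2.$$

Moreover,

$$(\operatorname{Im}\beta)^2\le B^2-(\operatorname{Re}\beta)^2\le2B(B-\operatorname{Re}\beta)=4B(\lambda_0-\alpha).$$

The middle term is therefore at most $(\lambda_0-\alpha)|\chi_n|^2+B|\eta_n|^2$. Both $B$ and $\delta$ are at most $\lambda_0$, so

$$\tilde E_n|\chi_{n+1}|^2\le|\chi_n|^2+2|\eta_n|^2.$$

Integrate this against $w$, and use

$$\int w|\eta_n|^2\,dt=\iint g(x)g(x')\,e^{-|\log L_n(x)-\log L_n(x')|/2}\,q_n(x)q_n(x')\,dx\,dx'\le\frac{Q_n^3}{q_*^2}.\qquad∎$$

### 4.3. Improving a block of questions

A *block* is a policy with a fixed horizon $K$ whose questions are all balanced and whose last question is the halving question. Its *rate* is $v=\tilde EW_K/K$. By Lemma 4, every rate is at most $v_1$. A single halving question is a block of rate $v_0$.

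After any sequence of balanced questions, we can run a rescaled copy of a block inside all current cells simultaneously, feeding it only the new answers. The resulting questions are balanced. The function $\chi$ is multiplied by an independent copy of the block's $\chi_K$, so $W$ increases by $Kv$ in conditional mean.

Let $\psi=\tilde E|\chi_K|^2$. Because the last question halves, (10) gives $0\le\psi\le\alpha/\lambda_0$. The difference $S-S'$ is a sum of terms equal to $0$ or $\pm\ell(y_j)$, so every element of $\mathcal T$ is a period of $\psi$. Also $\psi(t)=1-Kvt^2/2+o(t^2)$. Lemma 3 therefore gives, for any prior,

$$\frac{\sqrt{jK}}2\int w|M_0|^2\psi^j\,dt\longrightarrow\frac{C(p_0)}{\sqrt v}\qquad(j\to\infty). \tag{11}$$

**Proposition 1.** *The supremum $v^*$ of the rates of all blocks equals $v_1$.*

*Proof.* Let $C_{\rm u}$ be the value of $C(p_0)$ for the uniform prior, and put

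$$C_0=\frac{3C_{\rm u}}{\sqrt{v_0}},\qquad \gamma=\frac1{64\,C_0^2C_1}.$$

These constants depend only on the channel. Fix a block with horizon $K$ and rate $v\ge v_0$. Let $n$ be a multiple of $K$, and set $\bar Q=4C_0/\sqrt n$ and $k=\lfloor\gamma n\rfloor$. Take $n$ large enough that $\bar Q\le q_*$. We build a new block in three stages.

1. Run the given block $n/K$ times.
2. Ask the steering questions of Lemma 5 for as long as the current value of $Q$ is at most $\bar Q$, up to a maximum of $k$ questions. Let $J$ be the number asked.
3. Run the given block $\lfloor(k-J)/K\rfloor$ times. Then ask halving questions until the total number of questions is $n+k+1$.

By (11), $\tilde EQ_n\le\bar Q/4$ for large $n$. Summing Lemma 5 over the second stage gives

$$\tilde EQ_{n+J}\le\bar Q/4+kC_1\bar Q^3\le\bar Q/2.$$

The event $J<k$ implies $Q_{n+J}>\bar Q$, so it has probability at most $\frac12$. Hence $\tilde EJ\ge k/2$.

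Adding the increments of $W$ over the three stages, we find

$$\tilde EW_{n+k+1}\ge nv+v_1\tilde EJ+v(k-K-\tilde EJ)\ge v(n+k-K)+(v_1-v)\frac k2.$$

Divide by $n+k+1$ and let $n\to\infty$. This gives

$$v^*\ge v+\frac{\gamma}{2(1+\gamma)}(v_1-v).$$

Since $\gamma$ does not depend on the block, we may let $v$ tend to $v^*$. It follows that $v^*\ge v_1$. ∎

We can now state the main result of this section.

**Theorem 2.** *If $B_2>0$ and $\int\sqrt{p_0}<\infty$, then*

$$V_N=(1+o(1))\,\frac{C(p_0)}{\sqrt{v_1N}}\,\lambda_0^N\qquad(N\to\infty).$$

*Proof.* The lower bound is (9). For the upper bound, repeat a block of rate $v$ and horizon $K$ exactly $j=\lfloor N/K\rfloor$ times, and fill the remaining steps with halving questions. Under the uniform prior this policy has $\Lambda_N\le\lambda_0^N\psi^j$. Lemma 2 and (11) give

$$\limsup_{N\to\infty}\sqrt N\,\lambda_0^{-N}V_N\le C(p_0)/\sqrt v.$$

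Now apply Proposition 1. ∎

## 5. Asymptotically optimal non-adaptive policies

For a non-adaptive policy, the squared terms discarded in the proof of Theorem 1 cannot all be small unless $c=0$. In the limit, their total is governed by an extremal problem for power series, which we solve first.

### 5.1. Lower bound

For a formal power series $F(z)=\sum_ka_kz^k$ and $r>0$, put $\|F\|_r^2=\sum_kk!\,r^k|a_k|^2$. If this is finite, then $F$ is entire. For any entire $F$, integration in polar coordinates gives

$$\|F\|_r^2=\frac1{\pi r}\int_{\mathbb C}|F(z)|^2e^{-|z|^2/r}\,d^2z. \tag{12}$$

This is the norm of the Bargmann–Fock space [4].

**Lemma 6.** *For every formal power series $F$,*

$$\int e^{-v_1\tau^2/2}\,\|e^{-ic\tau z}F\|_\kappa^2\,d\tau\ge\sqrt{\frac{2\pi}{v_1}}\;\Gamma\,|F(0)|^2.$$

*Proof.* We may assume that the left side is finite, so that $F$ is entire. Since $2(\operatorname{Im}z)^2=|z|^2-\operatorname{Re}z^2$,

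$$\int e^{-v_1\tau^2/2}|e^{-ic\tau z}|^2d\tau=\sqrt{\frac{2\pi}{v_1}}\,e^{2c^2(\operatorname{Im}z)^2/v_1}=\sqrt{\frac{2\pi}{v_1}}\,e^{c^2|z|^2/v_1}\bigl|e^{-c^2z^2/(2v_1)}\bigr|^2.$$

By (8), $1/\kappa-c^2/v_1=1/(\kappa\Gamma)$. Two applications of (12) show that the left side of the lemma equals

$$\sqrt{\frac{2\pi}{v_1}}\;\Gamma\,\bigl\|e^{-c^2z^2/(2v_1)}F\bigr\|_{\kappa\Gamma}^2.$$

The constant term of this series contributes $|F(0)|^2$ to the squared norm. ∎

**Proposition 2.** $\displaystyle\liminf_{N\to\infty}\sqrt N\,\lambda_0^{-N}V_N^{\rm na}\ge\Gamma\,C(p_0)/\sqrt{v_1}$.

*Proof.* Choose non-adaptive policies, along a subsequence of horizons, whose costs multiplied by $\sqrt N\lambda_0^{-N}$ converge to the lower limit. We may assume that this limit is finite. Fix $R>1$, and let $h=p_0\mathbb 1\{1/R\le p_0\le R\}$. By the monotonicity of $G$ and the proof of Lemma 1, each cost is at least $\frac12\int w\Lambda_N^h$, where $\Lambda_N^h$ is defined with $h$ in place of $p_0$.

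*An orthogonal expansion.* The signs $\sigma_j(x)$ do not depend on the answers. Expanding $L_N^s$ by (3) therefore gives

$$\Lambda_N^h=\sum_{I\subseteq\{0,\dots,N-1\}}\lambda^{N-|I|}\delta^{|I|}\Bigl|\int h^s\prod_{j\in I}(\sigma_j-i\theta)\,dx\Bigr|^2.$$

Define

$$P_{N,k}=N^{-k/2}\sum_{|I|=k}\prod_{j\in I}(\sigma_j-i\theta),\qquad a_{N,k}(t)=\int h^sP_{N,k}\,dx.$$

The Cauchy–Schwarz inequality and the bound $\binom Nk\le N^k/k!$ yield

$$\Lambda_N^h\ge\lambda^N\sum_{k=0}^Nk!\,(\delta/\lambda)^k\,|a_{N,k}|^2. \tag{13}$$

*Reduction to one variable.* Let $\xi(x)=N^{-1/2}\sum_j\sigma_j(x)$ and $l_\pm=\log(1+z(\pm1-i\theta)/\sqrt N)$. As power series in $z$,

$$\sum_kP_{N,k}z^k=\exp\Bigl(\frac N2(l_++l_-)+\xi\,\frac{\sqrt N}2(l_+-l_-)\Bigr).$$

Thus $P_{N,k}$ is a polynomial in $\xi$ of degree $k$, with leading coefficient $1/k!$.

Take $t=t_0+\tau/\sqrt N$ with $t_0\in\mathcal T$. Then $\sqrt N\theta\to c\tau$ by (7). Expanding the logarithms shows that $P_{N,k}$, as a polynomial in $\xi$, converges coefficientwise to the coefficient of $z^k$ in

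$$\exp(-ic\tau z-z^2/2+\xi z). \tag{14}$$

The convergence is uniform for bounded $\tau$.

*Bounded moments.* Let $\rho_{N,k}=\int\sqrt h\,|\xi|^k\,dx$, and fix an even $k\ge2$. For $t=\tau/\sqrt N$ with $|\tau|\le1$ and $N$ large, we have $\operatorname{Re}h^s\ge\sqrt h/2$. Hence, uniformly in such $\tau$,

$$|a_{N,k}(t)|\ge\frac{\rho_{N,k}}{2\,k!}-O\Bigl(\sum_{j<k}\rho_{N,j}\Bigr)\ge\frac{\rho_{N,k}}{4\,k!}-O(1).$$

In the second step, each lower power of $|\xi|$ is bounded by a small multiple of $|\xi|^k$ plus a constant. The normalized costs are bounded, so (13) shows that $\int_{-1}^1|a_{N,k}(\tau/\sqrt N)|^2d\tau$ is bounded. It follows that $\rho_{N,k}$ is bounded in $N$ for every even $k$, and hence for every $k$.

*Passage to the limit.* Along a further subsequence, $\int h^{1/2+it_0}\xi^k\,dx$ converges to a limit $\nu_k(t_0)$ for all $k\ge0$ and $t_0\in\mathcal T$. Replacing $t_0$ by $t_0+\tau/\sqrt N$ changes this integral by at most $|\tau|N^{-1/2}\rho_{N,k}\log R$, which tends to zero. By (14), $a_{N,k}(t_0+\tau/\sqrt N)$ therefore converges to the coefficient of $z^k$ in $e^{-ic\tau z}F_{t_0}(z)$, where

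$$F_{t_0}(z)=e^{-z^2/2}\sum_k\nu_k(t_0)\frac{z^k}{k!},\qquad F_{t_0}(0)=\int h^{1/2+it_0}dx.$$

The formal series $F_{t_0}$ does not depend on $\tau$.

Integrate (13) against $w$ over disjoint neighborhoods of the points of $\mathcal T$. By Fatou's lemma, (7) and Lemma 6, the lower limit in the proposition is at least

$$\frac12\sum_{t_0\in\mathcal T}w(t_0)\int e^{-v_1\tau^2/2}\|e^{-ic\tau z}F_{t_0}\|_\kappa^2\,d\tau\ \ge\ \frac\Gamma{\sqrt{v_1}}\sqrt{\frac\pi2}\sum_{t_0\in\mathcal T}w(t_0)\Bigl|\int h^{1/2+it_0}dx\Bigr|^2.$$

As $R\to\infty$, the right side tends to $\Gamma C(p_0)/\sqrt{v_1}$ by dominated convergence. ∎

### 5.2. Dyadic policies with varying ratios

Equality holds in Lemma 6 when $F$ is the moment generating function of $N(0,c^2/v_1)$. This suggests running dyadic policies side by side, with ratios that are normally distributed around $\frac12$ on the scale $N^{-1/2}$.

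**Proposition 3.** $\displaystyle\limsup_{N\to\infty}\sqrt N\,\lambda_0^{-N}V_N^{\rm na}\le\Gamma\,C(p_0)/\sqrt{v_1}$.

*Proof.* Let $\zeta$ be a real random variable with finitely many values, and let $\zeta'$ be an independent copy. Divide $[0,1)$ into intervals whose lengths are the probabilities of these values. For large $N$, use the dyadic policy with ratio $(1+\zeta/\sqrt N)/2$ on the interval labelled $\zeta$. Each question is the union of the questions on the separate intervals, so the policy is non-adaptive.

Under the uniform prior, $M_N=E\prod_j(e_++\zeta N^{-1/2}e_-)(y_j)$. Hence

$$\Lambda_N=E\Bigl(\alpha+\frac{\delta\zeta\zeta'}N+\frac{i\delta\theta(\zeta-\zeta')}{\sqrt N}\Bigr)^N.$$

The expression in parentheses is the inner product of $e_++\zeta N^{-1/2}e_-$ and $e_++\zeta'N^{-1/2}e_-$. Its modulus is therefore at most $\alpha+\delta\max\zeta^2/N$. Since $\delta/\alpha\le1/\kappa$, Lemma 3 applies to $\phi_N=\lambda_0^{-N}\Lambda_N$, with

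$$\phi(\tau)=E\exp\bigl(-v_0\tau^2/2+\kappa\zeta\zeta'+i\kappa c\tau(\zeta-\zeta')\bigr).$$

Integrating over $\tau$ and using Lemma 2, we bound the upper limit by

$$\frac{C(p_0)}{\sqrt{v_0}}\;E\exp\Bigl(\kappa\zeta\zeta'-\frac{\kappa^2c^2(\zeta-\zeta')^2}{2v_0}\Bigr). \tag{15}$$

We now evaluate (15) for $\zeta\sim N(0,c^2/v_1)$. The variables $U=(\zeta+\zeta')/\sqrt2$ and $U'=(\zeta-\zeta')/\sqrt2$ are independent with this same law, and the exponent equals $\kappa U^2/2-\kappa v_1U'^2/(2v_0)$. By (8), the expectation is

$$\Bigl(1-\frac{\kappa c^2}{v_1}\Bigr)^{-1/2}\Bigl(1+\frac{\kappa c^2}{v_0}\Bigr)^{-1/2}=\Gamma\sqrt{\frac{v_0}{v_1}}.$$

Finitely supported laws approach this value: first condition $\zeta$ on a large bounded interval, and then round it to a fine grid. ∎

**Theorem 3.** *If $B_2>0$ and $\int\sqrt{p_0}<\infty$, then*

$$V_N^{\rm na}=(1+o(1))\,\Gamma\,\frac{C(p_0)}{\sqrt{v_1N}}\,\lambda_0^N,\qquad \lim_{N\to\infty}\frac{V_N^{\rm na}}{V_N}=\Gamma.$$

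*Moreover, $1\le\Gamma\le1+B$. The first inequality is an equality exactly when $B_1=0$. The second is an equality exactly when $f_1/f_0$ is almost everywhere constant on $\{f_0f_1>0\}$.*

*Proof.* The limits follow from Propositions 2 and 3 and Theorem 2. The remaining assertions follow from the formula for $\Gamma$ in (1), the Cauchy–Schwarz inequality $B_1^2\le BB_2$, and its equality case. ∎

Table 1 gives some examples. Its last column is the limiting ratio $\sqrt{v_1/v_0}$ of the cost of the halving policy to $V_N$, for a step function prior. For the Z channel this ratio is unbounded as $\epsilon\to1$, while $\Gamma$ tends to 2. Varying the dyadic ratio as in Proposition 3 can thus improve on the halving policy by an arbitrarily large factor, with no adaptivity at all.

| Channel | $B$ | $B_1$ | $\Gamma$ | $\sqrt{v_1/v_0}$ |
|---|---|---|---|---|
| Binary symmetric, $0<\epsilon<\frac12$ | $2\sqrt{\epsilon(1-\epsilon)}$ | $0$ | $1$ | $1$ |
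| Normal, $N(\pm\mu,1)$, $\mu\ne0$ | $e^{-\mu^2/2}$ | $0$ | $1$ | $1$ |
| $f_0=(0.99,0.01)$, $f_1=(0.5,0.5)$ | $0.774$ | $-0.204$ | $1.116$ | $1.123$ |
| Z: $f_0=(1,0)$, $f_1=(\epsilon,1-\epsilon)$, $0<\epsilon<1$ | $\sqrt\epsilon$ | $\sqrt\epsilon\log\epsilon$ | $1+\sqrt\epsilon$ | $\sqrt{\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}}$ |

*Table 1: Limiting costs of the best non-adaptive policy and of the halving policy, relative to the best adaptive policy. Decimals in the third row are rounded.*

## 6. Search among pixels

In the computer vision application of [7], each noise-free question tests one pixel. Suppose that the target is uniform on $m$ pixels, and that a noisy question may be any set of pixels. Let $T_{N,m}$ be the least expected number of noise-free questions, including the successful one, after $N$ noisy questions. Let $T_{N,m}^{\rm na}$ be its non-adaptive counterpart. Equivalently, these are the least expected numbers of guesses needed to identify one of $m$ messages after $N$ uses of the channel, with and without feedback.

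**Proposition 4.** *Let $V_N$ refer to the uniform prior on $[0,1)$. For all $N$ and $m$,*

$$\tfrac12+mV_N\le T_{N,m}\le1+(m-1)V_N.$$

*The same inequalities relate $T_{N,m}^{\rm na}$ and $V_N^{\rm na}$.*

*Proof.* If the posterior probabilities of the pixels are $r_1\ge\dots\ge r_m$, the expected number of tests is

$$\sum_kkr_k=1+\sum_{j<k}\min\{r_j,r_k\}=\frac12+\frac12\sum_{j,k}\min\{r_j,r_k\}.$$

Identify the pixels with intervals of length $1/m$. The last expression is then $\frac12+mG(p_N)$, which proves the lower bound.

For the upper bound, give the pixels independent uniform labels $U_1,\dots,U_m\in[0,1)$, and run a policy for the continuous problem on the label of the target. Given the labels, the expected number of tests is

$$1+\frac1m\sum_{j<k}\int\min\{L_N(U_j),L_N(U_k)\}\,dy^N.$$

Its mean over the labels is $1+(m-1)E[G(p_N)]$, so some fixed labelling does at least as well. Both reductions preserve non-adaptivity. ∎

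Consequently, if $B_2>0$, $N\to\infty$ and $m\lambda_0^N/\sqrt N\to\infty$, then

$$T_{N,m}\sim\frac{C_{\rm u}\,m\lambda_0^N}{\sqrt{v_1N}},\qquad \frac{T_{N,m}^{\rm na}}{T_{N,m}}\to\Gamma.$$

This covers every exponential growth rate of $m$ above the cutoff rate.

If $\beta$ is real and $2^N$ divides $m$, the halving policy asks only about unions of pixels. By Theorem 1, it attains the lower bound in Proposition 4. In particular, the expression obtained in [7, Eq. (17)] for the dyadic policy on the binary symmetric channel is the minimum over all adaptive policies.

## 7. Conclusion

For a fixed channel with $B_2>0$ and a prior with integrable square root, we have determined the optimal search cost up to a factor $1+o(1)$, both with and without adaptivity. The optimality of non-adaptive questioning, established in [7] for entropy loss, carries over to the leading term of the search cost exactly when $B_1=0$. Otherwise adaptivity gains a factor strictly between 1 and 2 in the limit, and Z channels realize every such factor.

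Several questions remain. The bound of 2 is asymptotic, and we have not proved a bound at finite $N$ that is uniform over channels. Our adaptive policies are defined recursively, and we have not estimated how fast their costs approach the optimum. Finally, Lemma 1 is specific to the mean of the search length, so higher moments will need another argument.
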